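# Sample-Optimal Pareto Invariant Risk Minimization: The Exact Price of a Preference in Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto Invariant Risk Minimization (PAIR) minimizes the ERM loss among predictors whose preference-weighted ERM and out-of-distribution (OOD) objectives are balanced. Its existing guarantee has two drawbacks: i) the sample size is quadratic in the largest preference, which is about $10^{12}$ in practice; ii) it requires a finite class, bounded losses and a margin condition. We determine the minimax sample complexity without these three requirements. For every nonnegative objective with a bounded unbiased minibatch estimator, the dependence on the preference is *linear*, even when the estimator takes negative values. If the estimator has only $q>1$ moments, the exponent is $q/(q-1)$. Upper and lower bounds match for each sufficiently large preference vector, for finite classes and for classes of finite pseudo-dimension, up to constants depending only on $q$. The key step shows that nonnegativity of an objective, viewed as a function of the data distribution, forces small variance wherever the objective is small.

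## 1 Introduction

Many OOD methods add an invariance penalty, such as IRMv1 (Arjovsky et al., 2019) or VREx (Krueger et al., 2021), to the ERM loss. Chen et al. (2023) treat the loss and $m$ penalties as separate objectives and balance them with a preference vector $p$. Their main theorem (Theorem 4.1, formally Theorem E.4) considers a finite class $\mathcal F$ and losses bounded by $B_{\max}$. It shows that

$$\frac{32B_{\max}^2\,p_{\max}^2}{\delta^2}\log\frac{2(m+1)|\mathcal F|}{\gamma}\tag{1}$$

samples give, with probability $1-\gamma$, a balanced predictor with excess ERM loss at most $\delta/(2p_{\max})$. The margin $\delta$ measures how close any predictor comes to the boundary of the balance constraint.

The default preference in that work is $(1,10^{10},10^{12})$, so the exponent of $p_{\max}$ matters greatly. Moreover, one predictor on the boundary makes $\delta=0$, and the square loss is unbounded on Gaussian data. This leads to the question:

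> *How many samples does a given preference really cost?*

We answer it with matching upper and lower bounds. Let $B_i$ bound the $L^q$ norm of the $i$-th minibatch loss, let $\kappa=\max_ip_iB_i$, and let $\eta$ be the accuracy in the weighted objectives. For fixed $m$ and $\gamma$, the minimax rates are as follows.

| Minibatch losses | Finite class | Pseudo-dimension $d$ |
|---|---|---|
| bounded | $\kappa\,\eta^{-2}\log\lvert\mathcal F\rvert$ | $\kappa\,\eta^{-2}\,d\log\kappa$ |
| $2<q<\infty$ | $\kappa^{q/(q-1)}\eta^{-2}\log\lvert\mathcal F\rvert$ | $\kappa^{q/(q-1)}\eta^{-2}\,d\log\kappa$ |
| $1<q\le2$ | $(\kappa/\eta)^{q/(q-1)}\log\lvert\mathcal F\rvert$ | $(\kappa/\eta)^{q/(q-1)}\,d\log(\kappa/\eta)$ |

Thus the quadratic dependence in (1) is the correct price for losses with just two moments, and bounded losses are cheaper by a factor $\kappa$. Theorems 4.1 and 4.2 also give the optimal dependence on $\gamma$, on $m$ and on every coordinate of $p$.

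## 2 Background and related work

**Problem setup.** There are $k$ training environments with laws $P_1,\dots,P_k$. A *minibatch* $W$ contains $r_e\ge1$ independent examples from each environment $e$, so its law is $\mu=\bigotimes_eP_e^{\otimes r_e}$. The training set consists of $N$ independent minibatches. For $k=r_1=1$, $N$ is the ordinary sample size.

The ERM objective $\mathcal L_0$ and the OOD objectives $\mathcal L_1,\dots,\mathcal L_m$, with $m\ge1$, have the form
$$\mathcal L_i(f)=\mathbb E\,h_{i,f}(W)$$
for known kernels $h_{i,f}$. We take $\mathcal F$ countable to avoid measurability questions.

**Assumption 1 (moments).** For some $q\in(1,\infty]$, $\|h_{i,f}\|_{L^q(\mu)}\le B_i$ for all $i,f$.

**Assumption 2 (nonnegative objectives).** The mean of each $h_{i,f}$ is nonnegative whenever the $P_e$ are replaced by laws $Q_e$ with $dQ_e/dP_e\le2$.

We write $q'=q/(q-1)$, with $q'=1$ for $q=\infty$.

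Assumption 2 holds for any objective that is nonnegative under all distributions, whatever the sign of its kernel. For example, IRMv1 equals $\sum_e(\mathbb E_eg_f)^2$, where $g_f$ is the derivative of the loss in the scalar classifier. Its kernel is $\sum_eg_f(Z_{e,1})g_f(Z_{e,2})$. VREx, Fishr (Rame et al., 2022), squared MMD and every nonnegative polynomial in expectations are covered as well. No sum-of-squares representation is needed.

**The PAIR problem.** For a positive preference $p$ and a tolerance $\epsilon\ge0$, put
$$x_i(f)=p_i\mathcal L_i(f),\qquad \Delta(f)=\max_{i,j}|x_i(f)-x_j(f)|,\qquad V(\epsilon)=\inf\{x_0(f):\Delta(f)\le\epsilon\}.$$
This is the relaxation, due to Chen et al. (2023), of exact Pareto optimality (Mahapatra & Rajan, 2020). Their margin is
$$\delta=\min_{f,\,i\ne j}\big||x_i(f)-x_j(f)|-\epsilon\big|.$$
We call $f$ an **$\eta$-solution** if
$$\Delta(f)\le\epsilon+\eta\quad\text{and}\quad x_0(f)\le V(\epsilon)+\eta.$$

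We call $(p,\epsilon)$ **normalized** if $\epsilon\le1$ and $V(\epsilon)\le1$. The ideal preference $p_i=1/\mathcal L_i(f_{\rm ood})$ of a desired predictor $f_{\rm ood}\in\mathcal F$ is normalized for every $\epsilon\le1$. Any feasible problem can be normalized by dividing $p,\epsilon,\eta$ by a common factor.

**Learning with several objectives.** The proof of (1) is close to the analysis of IRM by Ahuja et al. (2021), whose bound is also quadratic in an inverse margin. Chamon & Ribeiro (2020) obtain approximate feasibility for constrained learning. Súkeník & Lampert (2022) transfer single-objective generalization bounds to scalarizations and Pareto sets. With the usual additive $N^{-1/2}$ bounds, these approaches again cost $p_{\max}^2$.

**Relative deviations.** For bounded, pointwise nonnegative losses, a linear upper bound can be deduced from classical relative deviation inequalities (Li et al., 2001). Cortes et al. (2019) treat unbounded losses. Such inequalities do not give the linear rate for invariance penalties, whose kernels have large variance even when their mean is zero. Our dependence on the rank of a preference resembles the rates of Cohen & Kontorovich (2023).

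**U-statistics.** Maurer (2019), Minsker (2024) and Minsker & Yao (2026) bound deviations through the variance of the first Hoeffding projection. Clémençon et al. (2008) obtain fast rates by *assuming* that this variance is controlled by the mean. We derive such control from nonnegativity alone. Our estimator uses medians of U-statistics, in the spirit of Joly & Lugosi (2016), and its uniform analysis follows Lugosi & Mendelson (2019). For $q\le2$ the upper bound needs only standard truncation arguments (cf. Bubeck et al., 2013).

## 3 Estimation challenges in PAIR and their resolution

### 3.1 Drawbacks of averaging disjoint minibatches

Consider the penalty $B(\mathbb EZ)^2$ with kernel $BZ_1Z_2$, and let $Z$ be a fair sign. The penalty is zero, but the average of the kernel over $N$ disjoint minibatches has standard deviation $B/\sqrt N$. After multiplication by a preference $p$, accuracy $\eta$ requires $N\gtrsim(pB/\eta)^2$. A sharper analysis of this average therefore cannot remove the square.

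### 3.2 Nonnegativity controls the variance

Given $n$ minibatches, pool the examples of each environment. Let $U(h)$ be the average of $h$ over all ordered minibatches that can be drawn from these pools without replacement.

**Proposition 1.** *Let $q\in(2,\infty]$. Let $h$ satisfy Assumption 2, with $\|h\|_q\le B$ and mean $\theta$. For any number of environments and any minibatch sizes,*
$$\operatorname{Var}U(h)\le\frac{12\,B^{q'}\theta^{\,2-q'}}{n}+\frac{B^2}{n^2}.$$

The proof is in Appendix B.1. The idea is that if single examples had a large influence, a small tilt of the environments against that influence would make the objective negative.

This is a distributional analogue of Glaeser's (1963) inequality $(g')^2\le2g\|g''\|_\infty$ for nonnegative $g$. A similar inequality in the prediction variable underlies the optimistic rates of Srebro et al. (2010). For squared norms of means, the phenomenon is familiar from two-sample testing (Gretton et al., 2012).

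## 4 Sample-optimal Pareto Invariant Risk Minimization

### 4.1 The method

Fix $\eta\in(0,1]$, $\gamma\in(0,1/8]$ and numbers $\kappa_0,\dots,\kappa_m\ge2$. Let $u=1$ if $q>2$, and $u=\eta$ if $q\le2$. We consider two cases.

- **Finite case.** $|\mathcal F|\le K$ with $K\ge2$. Set $H_i=\log K$.
- **Pseudo-dimension case.** Each class $\{h_{i,f}:f\in\mathcal F\}$ has pseudo-dimension at most $d$, with $d\ge1$. Set $H_i=d\log(\kappa_i/u)$.

Define
$$N^\star=\frac1{\eta^{\max\{2,q'\}}}\ \max_{0\le i\le m}\ \kappa_i^{q'}\Big(H_i+\log\frac{i+1}\gamma\Big).\tag{2}$$

**Estimating the objectives.** Write $[x]_t=\max\{-t,\min\{x,t\}\}$ and $\beta=\eta/200$. For objective $i$, form
$$G_i=\Big\lceil C_1\Big(H_i+\log\frac{i+1}\gamma\Big)\Big\rceil$$
disjoint groups of $\lfloor N/G_i\rfloor$ minibatches, where $C_1$ is a large absolute constant. In each group compute $U([h_{i,f}]_{t_i})$, where $t_i=B_i(\kappa_i/\beta)^{q'-1}$. Let $\widehat{\mathcal L}_i(f)$ be a median of these values.

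**Selecting a predictor.** Define $\hat x_i$ and $\widehat\Delta$ from the estimates. Return any $\hat f$ with $\widehat\Delta(\hat f)\le\epsilon+\eta/2$ whose $\hat x_0$ is within $\eta/4$ of the infimum under this constraint.

### 4.2 Guarantees and practical implications

Below, $c$ and $C$ are positive absolute constants, and $c_q$ and $C_q$ depend only on $q$.

**Theorem 4.1 (upper bound).** *Under Assumptions 1 and 2, let $N\ge C_qN^\star$. With probability at least $1-\gamma$, the following holds simultaneously for all normalized $(p,\epsilon)$ with $p_iB_i\le\kappa_i$ for all $i$: the empirical problem is feasible, and every possible output $\hat f$ is an $\eta$-solution.*

The preference may therefore be chosen after seeing the data.

**Theorem 4.2 (lower bound).** *Fix any minibatch sizes, any $\epsilon\in[0,1]$, and any $p_i,B_i$ such that $\kappa_i=p_iB_i$ satisfy $\kappa_0\ge2$ and $\kappa_1\ge\dots\ge\kappa_m\ge5000$.*

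*(a) In each of the two cases there are a class and kernels with the following property. Any learner that returns an $\eta$-solution with probability $1-\gamma$, on every normalized instance satisfying Assumptions 1 and 2, needs $N\ge c_qN^\star$. In the finite case with $\eta\le\epsilon/6$, this holds even on instances with margin at least $2\eta$.*

*(b) If Assumption 2 is dropped, the finite case with $q=\infty$ needs $N\ge c\,(\max_i\kappa_i)^2\eta^{-2}\log(K/\gamma)$. This holds even when all objectives are positive under the true distribution.*

Hence (2) is the minimax sample complexity, and the improvement cannot hold for arbitrary signed objectives. We can also obtain exact feasibility.

**Corollary 4.3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $\mathcal F$ be finite, $q=\infty$ and $\delta>0$. Put $\bar\kappa=\max_ip_iB_i$, and let $v$ satisfy $\max\{\epsilon,V(\epsilon)\}\le v\le\bar\kappa$. For any $\tau>0$,*
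$$N\ge C\Big(\frac{v\,\bar\kappa}{\delta^2}+\frac{B_0^2}{\tau^2}\Big)\log\frac{(m+1)|\mathcal F|}\gamma$$
*minibatches suffice to find, with probability $1-\gamma$, a predictor with $\Delta(\hat f)\le\epsilon$ and $\mathcal L_0(\hat f)\le V(\epsilon)/p_0+\tau$.*

*(b) In the setting of Theorem 4.1, fix $p$ with $p_iB_i\le\kappa_i$ and $V(0)\le1$. With probability $1-\gamma$, for every $\epsilon\in[\eta,1]$, the method run with tolerance $\epsilon-\eta$ gives $\Delta(\hat f)\le\epsilon$. For each $\zeta>0$, it also gives $x_0(\hat f)\le V(\epsilon)+\eta+\eta/\zeta$ outside a set of $\epsilon$ of Lebesgue measure at most $\zeta$.*

**Comparison with (1).** The choice $v=\bar\kappa$ is available for any feasible problem whose constraint is not vacuous. With $\tau=\delta/(2p_{\max})$, part (a) then recovers (1) for nonnegative objectives, up to a constant. That value of $\tau$ is extremely small, and even unconstrained learning costs $\tau^{-2}$. Part (a) separates this optional accuracy from the cost of enforcing the preference. For $\epsilon\le1$, one can take $v=1$ for the ideal preference, and $v=\max\{\epsilon,B_0\}$ when $p_0=1$. In both cases the cost of the preference is linear.

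**Practical considerations.** For linear predictors in $\mathbb R^D$ with the square loss, the ERM, IRMv1 and VREx kernels have degree at most four in the parameters. Warren's (1968) bound on sign patterns gives $d=O(D)$ for any number of environments. Theorem 4.1 therefore applies to this class with unbounded data, whenever Assumption 1 holds.

## 5 Conclusion

We determined the sample complexity of the PAIR problem as a function of the whole preference vector, the tail exponent and the size of the class. Like the formal theorem of Chen et al. (2023), our results concern solutions of an empirical problem, and they do not address its computational cost. The lower bound is a worst case over objectives, so a particular penalty may be easier.

# Appendix

## A Notation and cited results

Norms are taken under $\mu$, and $\theta(h)=\mathbb Eh(W)$. Besides textbook inequalities, we use two results.

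**(T1) Covering numbers.** Composition with a nondecreasing function does not increase pseudo-dimension (Anthony & Bartlett, 1999, Theorem 11.3). A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L^1(Q)$ packing number at most $e(d+1)(2e/\varepsilon)^d$, for every $Q$ and $\varepsilon\in(0,1]$ (Haussler, 1995).

If $|g|\le2b$, then $\int g^2dQ\le2b\int|g|\,dQ$. Hence a $[-b,b]$-valued class of pseudo-dimension at most $d$ contains an $L^2(Q)$ net of radius $\varepsilon\le2b$ and size at most $(11b/\varepsilon)^{2d}$.

**(T2) Maximal inequality** (Chernozhukov et al., 2014, Corollary 5.1). Let $\mathcal D$ be a countable class with $|D|\le b$ and $\|D\|_2\le s\le b$. Suppose that its $L^2(Q)$ covering numbers are at most $(Ab/\varepsilon)^w$ for all finitely supported $Q$ and all $\varepsilon\le b$, where $A\ge e$ and $w\ge1$. Put $\ell=\log(Ab/s)$. For $N'$ independent minibatches,
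$$\mathfrak E(\mathcal D):=\mathbb E\sup_{D\in\mathcal D}\Big|\frac1{N'}\sum_{j=1}^{N'}D(W_j)-\theta(D)\Big|\le C\Big(s\sqrt{\frac{w\ell}{N'}}+\frac{bw\ell}{N'}\Big).$$

## B Theoretical analysis

### B.1 Proof for Proposition 1

Symmetrizing $h$ within each environment preserves $U(h)$ and Assumption 2, and increases no norm. We therefore take $h$ symmetric in this subsection. Put
$$h_e(z)=\mathbb E[h\mid Z_{e,1}=z]-\theta,\qquad\sigma^2=\sum_er_e\,\mathbb Eh_e^2\le\|h\|_2^2.$$
The first lemma is the classical variance computation of Hoeffding (1948).

**Lemma 1.** *For any square-integrable kernel,*
$$\operatorname{Var}U(h)\le\min\Big\{\frac{\|h\|_2^2}n,\ \frac{\sigma^2}n+\frac{\|h\|_2^2}{n^2}\Big\}.$$

*Proof.* In the Hoeffding decomposition of $h$, consider the components involving exactly $j_e$ examples from each environment $e$. There are $\prod_e\binom{r_e}{j_e}$ of them, and they have equal variance. In $U(h)$ they become $\prod_e\binom{nr_e}{j_e}$ orthogonal terms, each with coefficient
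$$\prod_e\binom{r_e}{j_e}\Big/\binom{nr_e}{j_e}\le n^{-\sum_ej_e}.$$
Their total variance is therefore multiplied by this coefficient. The components with $\sum_ej_e=1$ have total variance $\sigma^2$. Summing over all nonzero $(j_e)$ gives both bounds. ∎

**Lemma 2.** *Under the hypotheses of Proposition 1, $\sigma^2\le12B^{q'}\theta^{2-q'}$.*

*Proof.* Fix $t\ge B$ and define
$$S=\sum_er_e\,\mathbb E\big(h_e[h_e]_t\big),\qquad\phi_e=-\frac{[h_e]_t-\mathbb E[h_e]_t}{2t}.$$
Each $\phi_e$ is centered and $|\phi_e|\le1$. Thus $dQ_e=(1+\phi_e)\,dP_e$ is allowed in Assumption 2. Since $[x]_t^2\le x[x]_t$ and $S\le\sigma^2\le B^2$,
$$\chi:=\sum_er_e\,\mathbb E\phi_e^2\le\frac S{4t^2}\le\frac14.$$

Expand the density of the tilted minibatch as
$$\prod_{e,j}\big(1+\phi_e(Z_{e,j})\big)=1+\sum_{e,j}\phi_e(Z_{e,j})+\Phi.$$
The terms of the full expansion are orthogonal, so
$$\|\Phi\|_2^2=\prod_e(1+\mathbb E\phi_e^2)^{r_e}-1-\chi\le e^\chi-1-\chi\le\chi^2.$$
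Assumption 2 and the Cauchy–Schwarz inequality give
$$0\le\theta-\frac S{2t}+\mathbb E(h\Phi)\le\theta-\frac S{2t}+\frac{BS}{4t^2}\le\theta-\frac S{4t}.$$
Hence $S\le4t\theta$. If $q=\infty$, take $t=2B$. Then $\sigma^2=S\le8B\theta$, and we are done.

For $q<\infty$, consider the linear map $g\mapsto(\mathbb E[g\mid Z_{e,j}]-\mathbb Eg)_{e,j}$. View its values as functions on the disjoint union of the coordinate spaces. It has norm at most $1$ on $L^2$, by orthogonality, and at most $2$ on $L^\infty$. The Riesz–Thorin theorem gives $\sum_er_e\mathbb E|h_e|^q\le(2B)^q$. Since $x^2-x[x]_t\le|x|^qt^{2-q}$,
$$\sigma^2\le4t\theta+(2B)^qt^{2-q}.$$
If $\theta=0$, let $t\to\infty$. Otherwise $0<\theta\le B$, and we take $t=2B(B/\theta)^{q'-1}$. The two terms become $8B^{q'}\theta^{2-q'}$ and $4B^{q'}\theta^{2-q'}$. ∎

Proposition 1 follows from Lemmas 1 and 2.

### B.2 Proof for Theorem 4.1

We first control all group statistics at once, then prove a relative error bound, and finally apply it to the PAIR constraint.

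Consider $G$ groups of $n$ minibatches, with U-statistics $U_1,\dots,U_G$. Write $X_j(D)=U_j(D)-\theta(D)$, and take $N'=nG$ in the definition of $\mathfrak E$. The next lemma adapts the argument of Lugosi & Mendelson (2019).

**Lemma 3.** *Let $\mathcal D$ be a countable, uniformly bounded class with $\sup_D\|D\|_2^2\le n\beta^2/16$ and $\mathfrak E(\mathcal D)\le\beta/64$. With probability at least $1-e^{-G/128}$, every $D\in\mathcal D$ has $|X_j(D)|>2\beta$ in at most $3G/16$ groups.*

*Proof.* Let $\psi(x)=\min\{1,(|x|/\beta-1)_+\}$. It is $1/\beta$-Lipschitz and lies between the indicators of $|x|>2\beta$ and $|x|>\beta$. By Lemma 1 and Chebyshev's inequality, $\mathbb E\psi(X_j(D))\le1/16$.

Symmetrization, contraction and desymmetrization give
$$\mathbb E\sup_D\frac1G\sum_j\psi(X_j(D))\le\frac1{16}+\frac4\beta\,\mathbb E\sup_D\Big|\frac1G\sum_jX_j(D)\Big|.$$
Now randomly permute the examples within each group and environment, and cut them into disjoint minibatches. These minibatches are i.i.d. with law $\mu$. Given the data, the expected average of $D$ over them is $G^{-1}\sum_jU_j(D)$. By Jensen's inequality, the last expectation in the display is at most $\mathfrak E(\mathcal D)$. The right side is therefore at most $1/8$.

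Changing one group changes the supremum on the left by at most $1/G$. McDiarmid's inequality with deviation $1/16$ finishes the proof. ∎

**Lemma 4.** *If $N\ge C_qN^\star$, then with probability at least $1-\gamma$,*
$$|\widehat{\mathcal L}_i(f)-\mathcal L_i(f)|\le\frac\eta{24}\Big(\mathcal L_i(f)+\frac{B_i}{\kappa_i}\Big)\quad\text{for all }i,f.\tag{3}$$

*Proof.* Fix $i$, drop the index, and multiply the kernels by $\kappa/B$. The resulting class $\mathcal H$ has $\|h\|_q\le\kappa$. Put $\lambda=\kappa^{q'}$. The clipping level becomes $T=\lambda\beta^{1-q'}\ge\lambda$. We have $G\ge H$ and
$$n\ge A_q\,\lambda\,\beta^{-\max\{2,q'\}},$$
where $A_q$ can be made as large as we need by increasing $C_q$.

For finite $q$ we have $\|h-[h]_t\|_1\le\kappa^qt^{1-q}$ and $\kappa^q=\lambda^{q-1}$. Therefore
$$\|h-[h]_\lambda\|_1\le1,\qquad\|h-[h]_T\|_1\le\beta.\tag{4}$$
For $q=\infty$ both left sides vanish. We will show that, for every $h$, more than half of the groups satisfy
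$$|U_j([h]_T)-\theta(h)|\le7\beta(\theta(h)+1).\tag{5}$$
The median then satisfies (5) too. This gives (3), because $7\beta\le\eta/24$.

*(i) One kernel.* Suppose $q>2$ and $t\ge\lambda$. Then $\|h-[h]_t\|_2^2\le\lambda$, since it is at most $\kappa^qt^{2-q}$ for finite $q$ and zero for $q=\infty$. Apply Proposition 1 to $h$ and Lemma 1 to $h-[h]_t$. Using $\kappa\le\lambda\le n$, we get
$$\sqrt{\operatorname{Var}U_j([h]_t)}\le\sqrt{\frac{12\lambda}n}(\theta(h)+1)+\frac\kappa n+\sqrt{\frac\lambda n}\le6\sqrt{\frac\lambda n}(\theta(h)+1).$$
If instead $q\le2$ and $t=T$, then
$$\|[h]_T\|_2^2\le\kappa^qT^{2-q}=\beta T\le n\beta^2/A_q.\tag{6}$$

In both cases, for $A_q\ge576$, Chebyshev's inequality shows that
$$|X_j([h]_t)|\le\beta(\theta(h)+1)\tag{7}$$
fails with probability at most $1/16$. By Hoeffding's inequality, (7) fails in more than $G/8$ groups with probability at most $e^{-G/128}$. In the finite case, a union bound with $t=T$, together with (4), proves (5).

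*(ii) Pseudo-dimension $d$ and $q\le2$.* Let $\mathcal D=\{[h]_T:h\in\mathcal H\}$. Apply (T1) and (T2) with $b=T$ and $s^2=\beta T$. Since $T/\beta=(\kappa/\beta)^{q'}$, we have $d\ell\le C_qd\log(\kappa/\eta)\le C_qG$. Thus
$$\mathfrak E(\mathcal D)\le C_q\big(\sqrt{\beta T/n}+T/n\big)\le\beta/64$$
for large $A_q$. Lemma 3, (6) and (4) give (5).

*(iii) Pseudo-dimension $d$ and $q>2$.* By (T1) there is a set $\mathcal N\subset\mathcal H$ of size at most $(11\lambda)^{2d}$ such that each $h$ has some $g=g(h)\in\mathcal N$ with $\|[h]_\lambda-[g]_\lambda\|_2\le1$. By (4), $\theta(g)\le\theta(h)+3$. Put
$$D_h=[h]_T-[g]_\lambda,\qquad\mathcal D=\{D_h:h\in\mathcal H\}.$$
Then $\|D_h\|_2\le\sqrt\lambda+1\le2\sqrt\lambda$, so the first condition of Lemma 3 holds.

To check the second, write $D_h$ as the sum of $[h]_\lambda-[g]_\lambda$ and the layers
$$[h]_{\min\{2^{l+1}\lambda,\,T\}}-[h]_{2^l\lambda},\qquad l\ge0,\quad 2^l\lambda<T.$$
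There are no layers when $q=\infty$.

For the first part, (T1) allows us to apply (T2) with $b=2\lambda$, $s=1$, $A=22$ and $w=4d$. Here $\ell\le C\log\kappa$. Since $G\ge d\log\kappa$, this part contributes at most $C(n^{-1/2}+\lambda/n)$ to $\mathfrak E(\mathcal D)$.

Layer $l$ is a nondecreasing function of $h$. It is bounded by $b_l=2^l\lambda$ and vanishes unless $|h|>b_l$. Its second moment is therefore at most
$$s_l^2=b_l^2(\kappa/b_l)^q=\lambda\,2^{-l(q-2)}.$$
Now (T1) and (T2) apply with $\ell\le C_q(l+1)\log\kappa$. The layers contribute at most
$$C_q\sum_{l\ge0:\ 2^l<\beta^{1-q'}}\left(\sqrt{\frac{(l+1)2^{-l(q-2)}\lambda}n}+\frac{(l+1)2^l\lambda}n\right)\le C_q'\left(\sqrt{\frac\lambda n}+\frac\lambda{n\beta}\right).$$
The first sum converges because $q>2$. For the second, we used $\beta^{1-q'}\log(1/\beta)\le C_q/\beta$, which holds because $q'<2$. Hence $\mathfrak E(\mathcal D)\le\beta/64$ for large $A_q$.

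Apply Lemma 3 to $\mathcal D$, and part (i) with $t=\lambda$ to each member of $\mathcal N$. For each $h$, all but at most $3G/16+G/8<G/2$ groups satisfy
$$|U_j([h]_T)-\theta(h)|\le|X_j([g]_\lambda)|+|X_j(D_h)|+\beta\le\beta(\theta(h)+4)+3\beta.$$
This implies (5).

*(iv) Failure probability.* In each case the failure probability for objective $i$ is at most $\exp(CH_i-G_i/128)$, with $C$ absolute. For large $C_1$ this is at most $\gamma/(2(i+1)^2)$. These numbers sum to less than $\gamma$. ∎

*Proof of Theorem 4.1.* Work on the event (3), which does not involve $p$ or $\epsilon$. If $p_iB_i\le\kappa_i$, then $|\hat x_i-x_i|\le\frac\eta{24}(x_i+1)$. In particular, $\hat x_i\le4$ implies $x_i\le97/23<5$. Hence
$$\min\{x_i(f),\hat x_i(f)\}\le4\quad\Longrightarrow\quad|\hat x_i(f)-x_i(f)|\le\eta/4.\tag{8}$$

Choose $g$ with $\Delta(g)\le\epsilon$ and $x_0(g)\le V(\epsilon)+\eta/4$. All $x_i(g)$ are at most $9/4$, so (8) gives $\widehat\Delta(g)\le\epsilon+\eta/2$. The empirical problem is thus feasible, and
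$$\hat x_0(\hat f)\le\hat x_0(g)+\eta/4\le V(\epsilon)+3\eta/4\le7/4.$$
The empirical constraint now gives $\hat x_i(\hat f)\le7/4+3/2<4$ for every $i$. Applying (8) to $\hat f$ yields $\Delta(\hat f)\le\epsilon+\eta$ and $x_0(\hat f)\le V(\epsilon)+\eta$. ∎

### B.3 Proof for Theorem 4.2

We describe a common construction and then use it three times.

**Minibatches.** Let $R=\sum_er_e$ and define $\rho$ by $(1-\rho)^R=1/2$. Then $R\rho\le\log2<1$. In every environment, an example is blank with probability $1-\rho$ and otherwise carries a symbol with law $\nu$. Each kernel reads only the first symbol in its minibatch.

Let $J$ be the sum of the two KL divergences between a pair of laws. It satisfies
$$J(\nu,\nu')\le\sum_y\frac{(\nu(y)-\nu'(y))^2}{\min\{\nu(y),\nu'(y)\}}.\tag{9}$$
The corresponding training sets have divergence $NR\rho\,J(\nu,\nu')\le NJ(\nu,\nu')$.

Suppose that an event determined by the learner's output has probability at least $1-\gamma$ under $\nu$, and at most $\pi\le1/2$ under $\nu'$. By data processing and $\gamma\le1/8$,
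$$NJ(\nu,\nu')\ge(1-\gamma-\pi)\log\frac{(1-\gamma)(1-\pi)}{\gamma\pi}\ge\frac38\log\frac7{16\gamma\pi}\ge\frac14\log\frac1{\gamma\pi}.\tag{10}$$

**Objectives.** Set $c_0=1$ and $c_i=1+(\epsilon-2\eta)_+$ for $i\ge1$. Call $f$ *good* if $x_i(f)=c_i$ for all $i$. If a good predictor exists, then $V(\epsilon)\le1$.

Call $f$ *bad* if one coordinate is at least $c_i+4\eta$ and all others have their good values. When a good predictor exists, a bad one is not an $\eta$-solution. Indeed, either $x_0(f)\ge1+4\eta$ or $\Delta(f)\ge\epsilon+2\eta$.

Choose a set $I$ of objectives with $\kappa:=\min_{i\in I}\kappa_i\ge5000$, and put
$$M=\Big(\frac\kappa{18u}\Big)^{q'}\ge277,\qquad\Lambda=9uM,\qquad\xi=\frac{129\,\eta^2}{u\Lambda}.$$
By the choice of $u$,
$$1/\xi=c_q\,\kappa^{q'}\eta^{-\max\{2,q'\}}.\tag{11}$$

For $i\notin I$, let $p_ih_{i,f}\equiv c_i$. For $i\in I$, let
$$p_ih_{i,f}=c_i-u+\Lambda Y_{i,f},$$
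where $Y_{i,f}\in\{0,1\}$ is a function of the first symbol, and is zero if there is none. Then
$$x_i(f)=c_i-u+\frac\Lambda2\,\nu(Y_{i,f}=1).$$

We will always have $\nu(Y_{i,f}=1)\le2(u+8\eta)/\Lambda\le2/M$. It follows that
$$\|p_ih_{i,f}\|_q\le2+\Lambda M^{-1/q}=2+\kappa/2\le\kappa_i\qquad(i\in I).$$
The constant kernels satisfy $c_i\le2\le\kappa_i$, and all kernels are nonnegative. Both assumptions therefore hold.

Let $i_*$ maximize $\kappa_i$.

*(i) Class size and confidence.* Take $\mathcal F=[K]$. A symbol is an array of independent bits $(Y_{i,f})_{i\in I,f\in\mathcal F}$. A bit is *low* if its mean is $2u/\Lambda$, and *high* if its mean is $2(u+4\eta)/\Lambda$. Between these two laws, the right side of (9) is at most $64\eta^2/(u\Lambda)\le\xi$. This bounds both $J$ and the $\chi^2$ divergence.

Let $I=\{i_*\}$. Under the reference law in which all bits are high, some $f$ is output with probability at most $1/K$. Make the bit of this $f$ low. Now $f$ is good and all other predictors are bad, so $f$ must be output with probability at least $1-\gamma$. By (10),
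$$N\xi\ge\tfrac14\log(K/\gamma).\tag{12}$$

*(ii) The rank of a preference.* Let $16\le j\le m$. Use the same bits with $K=2$ and $I=\{1,\dots,j\}$, so that $\kappa=\kappa_j$. Let $\mathbb P_\circ$ be the law of the training set when all bits are low. Let $\mathbb P_{i,f}$ be its law when only bit $(i,f)$ is high, and put $\overline{\mathbb P}_f=j^{-1}\sum_{i\le j}\mathbb P_{i,f}$.

Different bits are independent. Hence, for $i\ne i'$, the product of the likelihood ratios of $\mathbb P_{i,f}$ and $\mathbb P_{i',f}$ has $\mathbb P_\circ$-mean one. Therefore
$$\chi^2(\overline{\mathbb P}_f\,\|\,\mathbb P_\circ)\le\frac{(1+\rho\xi)^{NR}-1}j\le\frac{e^{N\xi}}j.$$

If $N\xi\le\frac12\log j$, this is at most $1/4$. Both mixtures are then within total variation distance $1/4$ of $\mathbb P_\circ$, and within $1/2$ of each other. But under $\overline{\mathbb P}_f$, predictor $f$ is bad and the other is good. A successful learner therefore forces their distance to be at least $1-2\gamma\ge3/4$. This contradiction shows that
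$$N\xi\ge\tfrac12\log j.\tag{13}$$

*(iii) Pseudo-dimension.* Take $I=\{i_*\}$, $K'=\lfloor M/4\rfloor\ge64$ and $\mathcal F=[K']^d$. The symbols are the pairs $(l,b)\in[d]\times[K']$ and one dummy symbol. Let $Y_{i_*,f}(l,b)=\mathbf 1\{f_l=b\}$, and let it be zero on the dummy. Two symbols with the same $l$ cannot be shattered, so the pseudo-dimension is at most $d$.

The reference law $\nu_*$ gives each pair mass $2(u+8\eta)/(d\Lambda)$. These masses sum to at most $2K'/M\le1/2$, and the dummy receives the rest. For $z\in[K']^d$, obtain $\nu_z$ by lowering the mass of each $(l,z_l)$ to $2u/(d\Lambda)$ and moving the difference to the dummy. By (9) and $\Lambda\ge512u$,
$$J(\nu_z,\nu_*)\le\frac{128\eta^2}{u\Lambda}+\frac{512\eta^2}{\Lambda^2}\le\xi.$$

Under $\nu_z$,
$$x_{i_*}(f)=c_{i_*}+\frac{8\eta}d\,|\{l:f_l\ne z_l\}|.$$
So $z$ is good, and every $\eta$-solution agrees with $z$ in more than $d/2$ coordinates. For any fixed $f$ and uniformly random $z$, such agreement has probability at most $2^d(K')^{-d/2}\le(K')^{-d/3}$. Hence, for some $z$, the output under $\nu_*$ has such agreement with probability at most $(K')^{-d/3}\le1/4$.

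Since $K'\ge\kappa/(144u)$ and $\kappa/u\ge5000$, inequality (10) gives
$$N\xi\ge c\big(d\log(\kappa/u)+\log(1/\gamma)\big).\tag{14}$$

*(iv) Combining the bounds.* We have
$$\eta^{\max\{2,q'\}}N^\star\le\kappa_{i_*}^{q'}\big(H_{i_*}+\log(1/\gamma)\big)+\max_{1\le j\le m}\kappa_j^{q'}\log(j+1).$$
By (11), the first term is matched by (12) in the finite case and by (14) in the pseudo-dimension case. The terms with $j\ge16$ are matched by (13), whose two-element class is allowed in both cases. The terms with $j<16$ are at most a constant times the first term. Choosing the construction with the largest bound gives $N\ge c_qN^\star$.

If $\eta\le\epsilon/6$, every pairwise gap in the instances of (i) and (ii) lies in
$$\{0,\ 4\eta,\ \epsilon-6\eta,\ \epsilon-2\eta,\ \epsilon+2\eta\}.$$
Their margin is therefore at least $2\eta$. This proves (a).

*(v) Signed objectives.* Repeat (i) with $p_{i_*}h_{i_*,f}=c_{i_*}+\frac\kappa2Y_f$. Here the $Y_f$ are independent signs, set to zero if the minibatch has no symbol. A low sign has mean $0$ and a high sign has mean $16\eta/\kappa$.

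The weighted kernel is bounded by $\kappa$, and its mean is again $c_{i_*}$ or $c_{i_*}+4\eta$. By (9), changing one sign from high to low has $J\le384\eta^2/\kappa^2$. Inequality (10) proves (b). ∎

### B.4 Proof for Corollary 4.3

(a) A feasible predictor exists, so $\delta\le\epsilon\le v$. Divide $p$ and $\epsilon$ by $v$. Apply Theorem 4.1 with $\eta=\delta/(2v)$, all $\kappa_i=2\bar\kappa/v$, and failure probability $\gamma/2$. The first term of the stated sample size suffices for this.

In the original units, $\Delta(\hat f)\le\epsilon+\delta/2$, so the margin forces $\Delta(\hat f)\le\epsilon$. The excess ERM loss is at most $\delta/(2p_0)$, which is enough if $\tau\ge\delta/(2p_0)$.

If $\tau<\delta/(2p_0)$, estimate $\mathcal L_0$ by its sample mean instead, and take an exact empirical minimizer. By Hoeffding's inequality, the second term of the sample size makes this estimate uniformly accurate to $\tau/4$, with probability $1-\gamma/2$. The rescaled error is at most $p_0\tau/(4v)\le\eta/4$. Thus (8) still holds, and feasibility follows as before. The population optimum is empirically feasible by (8), so the excess loss is at most $\tau/2$.

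(b) Theorem 4.1 at tolerance $\epsilon-\eta$ gives $\Delta(\hat f)\le\epsilon$ and $x_0(\hat f)\le V(\epsilon-\eta)+\eta$. The function $V$ is nonincreasing with values in $[0,1]$, so
$$\int_\eta^1\big(V(\epsilon-\eta)-V(\epsilon)\big)\,d\epsilon=\int_0^\eta V-\int_{1-\eta}^1V\le\eta.$$
By Markov's inequality, the integrand on the left exceeds $\eta/\zeta$ on a set of measure at most $\zeta$. ∎
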